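# On a Mangasarian–Fromovitz Condition of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set defined by equalities and inequalities is $k$-stable at a point if smooth perturbations of size $\epsilon$ leave feasible points within distance $O(\epsilon^{1/k})$. We introduce a condition $(M_k)$ on the derivatives of order at most $k$. It reduces to the Mangasarian–Fromovitz condition for $k=1$, and it is a computable semialgebraic condition for rational $k$. For data of class $C^l$, $l>k$, it is necessary and sufficient for $k$-stability when perturbations may couple the system to auxiliary equations of nonzero degree. For integer $k\ge2$ and $C^k$ data, it is the weakest sufficient condition for ordinary $k$-stability, among the conditions on derivatives of order at most $k$ that are preserved by products and include the Brouwer degree test.

**Key Words.** Stability analysis, constraint qualification, higher-order analysis, topological degree, semialgebraic sets.

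## 1. Introduction

Let $G=(g,h):\mathbb R^n\to\mathbb R^p\times\mathbb R^q$ satisfy $G(0)=0$. We call $G$ a *system* and study, near the origin, its feasible set

$$D=\{x;\ g(x)=0,\ h(x)\le0\}.$$

An *$l$-smooth perturbation* is a family $G^\epsilon$, $\epsilon\ge0$, of class $C^l$ in $(\epsilon,x)$, with $G^0=G$. Following Bonnans and Launay (Ref. 1), a system of class $C^l$, $l\ge k$, is *$k$-stable* if the feasible sets of every such perturbation satisfy

$$\operatorname{dist}(0,D^\epsilon)=O(\epsilon^{1/k}).$$

By a theorem of Robinson (Ref. 2), 1-stability is equivalent to the condition of Mangasarian and Fromovitz (Ref. 3):

$$g'(0)\text{ is onto, and some }d\text{ satisfies }g'(0)d=0,\ h'(0)d<0.\tag{1}$$

Ref. 1 seeks the analogue of (1) for $k>1$, and suggests that it should involve derivatives up to order $k$. It obtains a necessary condition for $k=2$, which is sufficient for $C^3$ data when $g'(0)$ is onto. Other sufficient conditions use a regular zero of a higher-order model (Refs. 4–6) or higher-order variations (Ref. 7).

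Condition (1) has a property that is used whenever a model is assembled from blocks. If $G_1$ and $G_2$ satisfy it, so does their *product* $G_1\times G_2$, which imposes the two systems on separate variables. A perturbation of the product may couple the blocks, and we shall see that $k$-stability can then be lost. Once coupling is taken into account, the question of Ref. 1 has an exact answer at every order. We define a condition $(M_k)$ and prove the following.

- For data of class $C^l$, $l>k$, it characterizes $k$-stability under coupling to auxiliary equations of nonzero degree. Polynomial, smooth and continuous perturbations then give the same notion (Theorem 4.1).
- For integer $k\ge2$ and $C^k$ data, consider the conditions on derivatives of order at most $k$ that imply $k$-stability, are preserved by products, and include the Brouwer degree test. There is a weakest one, and it is $(M_k)$ (Theorem 5.1).

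Condition $(M_k)$ is not necessary for the $k$-stability of a single uncoupled system; see Remark 6.1.

Sufficiency is a standard degree argument, and the substance of both theorems is necessity. The closest work is that of Franek and Krčál (Refs. 8–9), who reduce solvability under continuous perturbations to an extension problem and treat it by cohomotopy. We use their reduction. The perturbations it provides are small only in the uniform norm. Our main device is to let degenerate auxiliary equations produce them from couplings that are small together with their derivatives. In a similar spirit, Govindan and Wilson (Ref. 10) characterize nonzero index of Nash components by robustness in enlarged games.

Section 2 introduces $(M_k)$, and Section 3 contains two topological lemmas. The main theorems are proved in Sections 4 and 5. Section 6 treats a system coupled only to copies of itself.

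## 2. Condition of Order k

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Cubes are closed and centered at the origin. The letter $k$ denotes a real number $\ge1$.

Let $c$ be a singular $p$-chain with integer coefficients, and let $g$ be a continuous map into $\mathbb R^p$ with no zero on the support of $\partial c$. Its *degree* $\deg(g,c)$ is the class of $g_*c$ in $H_p(\mathbb R^p,\mathbb R^p\setminus0)=\mathbb Z$. The degree is multiplicative under products and invariant under homotopies without zeros on $\partial c$. If it is nonzero, $g$ has a zero on $c$. For $p=0$, it is the sum of the coefficients of $c$.

**Definition 2.1.** Let $r,\eta>0$. An *$(r,\eta)$-membrane* for $G$ is a $p$-chain $c$ in the set $\{x;\ |x|\le r,\ h(x)\le-\eta\}$ such that

$$|g|\ge\eta\ \text{ on }\partial c,\qquad\deg(g,c)\ne0.$$

The system satisfies *condition $(M_k)$* if, for some $\delta>0$, it has an $(r,\delta r^k)$-membrane for every small $r$.

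If $|\tilde G-G|\le\eta/2$ on the cube of radius $r$, an $(r,\eta)$-membrane for $G$ is an $(r,\eta/2)$-membrane for $\tilde G$. Thus $(M_k)$ is unaffected by terms $o(|x|^k)$. For data of class $C^l$, $l\ge k$, it depends only on the Taylor polynomial of degree $\lfloor k\rfloor$. A product of two $(r,\eta)$-membranes is again one, so $(M_k)$ is preserved by products.

**Definition 2.2.** A *Brouwer system* is a system of equalities $b(y)=0$, where $b:\mathbb R^m\to\mathbb R^m$ is polynomial and has an isolated zero of nonzero local degree at the origin.

Here are three examples.

(a) Condition $(M_1)$ is (1). To see this, we may take $G$ linear. Under (1), a small $p$-dimensional disk centered at $d$ and transversal to $\ker g$ is a membrane, which can be scaled. Conversely, a membrane provides solutions of $g(x)=w$, $h(x)<0$ for all small $w$.

(b) A Brouwer system that is homogeneous of order at most $k$ satisfies $(M_k)$, with the cube of radius $r$ as membrane. We call this the *Brouwer degree test*.

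(c) For $(u,s)\in\mathbb R^3\times\mathbb R$, let $g=su$ and $h=-\|u\|^2$. On $S^2\times[-1,1]$, the Jacobian of $g$ is $s^2$ for a suitable orientation, and the degree is 2. Scaling gives $(M_2)$. Yet the Mangasarian–Fromovitz condition fails at every feasible point.

**Proposition 2.1.** Let a continuous system $G$ satisfy $(M_k)$. There is $K>0$ with the following property. For each Brouwer system $b$, each neighborhood $Y$ of its zero, and all small $\epsilon>0$, every continuous mapping within $\epsilon$ of $G\times b$ on $\{|x|\le K\epsilon^{1/k}\}\times Y$ has a feasible point in that set.

**Proof.** Put $K=(2/\delta)^{1/k}$ and take a $(K\epsilon^{1/k},2\epsilon)$-membrane $c$. Choose a cube $Y_0\subset Y$ in which $b$ vanishes only at the origin, and let $\epsilon<\min_{\partial Y_0}|b|$. The perturbed inequalities hold on $c\times Y_0$. The linear homotopy from $(g,b)$ to the perturbed equalities has no zero on $\partial(c\times Y_0)$. Hence their degree on $c\times Y_0$ is $\deg(g,c)\deg b\ne0$. □

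Taking $b(y)=y$ shows that $(M_k)$ implies $k$-stability for data of class $C^l$, $l\ge k$. We next show that the condition can be checked.

**Theorem 2.1.** Fix $n,p,q$ and a rational $k$. The Taylor polynomials of degree $\lfloor k\rfloor$ that satisfy $(M_k)$ form a semialgebraic set. An algorithm computes a description of this set from $(n,p,q,k)$.

**Proof.** Regard a polynomial system $G$ of bounded degree, and $r,\eta>0$, as parameters. Let $Z$ be the cube of radius $r$ and put

$$X=\{x\in Z;\ h(x)\le-\eta\},\qquad A=\{x\in X;\ |g(x)|\ge\eta\}.\tag{2}$$

Hardt's theorem (Ref. 11, Theorem 9.3.2) divides the parameter space into finitely many semialgebraic pieces. Over each piece, the family of sets $X$ is semialgebraically homeomorphic to a product, compatibly with $A$ and the sets $\{\pm g_i>0\}$.

Two maps from $A$ to $\mathbb R^p\setminus0$ whose components have the same signs are linearly homotopic without zeros. The homeomorphisms therefore carry membranes to membranes. So the set $S$ of triples $(G,r,\eta)$ admitting a membrane is a union of pieces.

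The pieces and homeomorphisms can be defined over the real algebraic numbers. The correctness of a candidate is a first-order statement, so enumeration and Tarski's algorithm find them. At one algebraic point of each piece, compute a triangulation of $X$ compatible with $A$ and the sign sets (Ref. 12). Assign to each barycenter the sign vector of $g$, and interpolate linearly on the barycentric subdivision. The resulting map has the same signs as $g$. Its degrees on generators of $H_p(X,A)$ decide whether the piece lies in $S$.

Finally, $(M_k)$ says that $(G,r,\delta r^k)\in S$ for some $\delta>0$ and all small $r$. Quantifier elimination concludes the proof. □

**Lemma 2.1.** Let $G$ be polynomial. If $(M_k)$ fails, then for every $\kappa>k$ close enough to $k$, there is no $(r,r^\kappa)$-membrane for small $r$. If every cube contains a membrane, then $(M_k)$ holds for some $k$.

**Proof.** Let $\rho(r)$ be the supremum of the $\eta\le1$ with $(G,r,\eta)\in S$, or zero if there are none. Every positive $\eta<\rho(r)$ admits a membrane. Being semialgebraic, $\rho$ either vanishes near zero or is asymptotic to a positive multiple of some $r^\beta$. In the latter case, $(M_k)$ holds iff $\beta\le k$. Both assertions follow. □

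For $k=2$, the parameter $r$ can be removed. With all derivatives taken at the origin, define

$$\Phi(y,z)=g'z+\tfrac12g''(y,y),\qquad\Psi(y,z)=h'z+\tfrac12h''(y,y).$$

Let $\Omega$ be the set of $(y,z)$ such that $g'y=0$, $h'y\le0$, and $\min\{h_i'y,\Psi_i(y,z)\}<0$ for all $i$.

**Theorem 2.2.** A $C^2$ system satisfies $(M_2)$ iff there is a $p$-chain $c$ in $\Omega$ with $\Phi\ne0$ on $\partial c$ and $\deg(\Phi,c)\ne0$.

**Proof.** Replace $G$ by its Taylor polynomial of degree 2. For bounded $(y,z)$ with $g'y=0$, the point $x=ry+r^2z$ satisfies

$$g(x)=r^2\Phi(y,z)+O(r^3),\qquad h(x)=rh'y+r^2\Psi(y,z)+O(r^3).\tag{3}$$

Given $c$, compactness provides $\delta>0$ such that $\min\{h_i'y,\Psi_i\}\le-2\delta$ on $c$ and $|\Phi|\ge2\delta$ on $\partial c$. By (3), for small $r$ the image of $c$ is a $(Cr,\delta r^2)$-membrane, with $C$ fixed.

Conversely, take an $(r,\eta)$-membrane with $\eta=\delta r^2$. Subdivide it finely and discard the simplices on which $|g|\ge\eta$ throughout. What remains is a membrane on which $|g|\le2\eta$. On it, $g'x=O(r^2)$ and $h'x\le O(r^2)$.

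Let $\pi$ be the Euclidean projection onto the cone $\{g'y=0,\ h'y\le0\}$. Hoffman's bound (Ref. 13) gives $x-\pi(x)=O(r^2)$. Hence $y=\pi(x)/r$ and $z=(x-\pi(x))/r^2$ are continuous in $x$ and bounded independently of $r$. By (3), for small $r$ this map sends the membrane to a chain in $\Omega$ on which $\Phi$ has the same nonzero degree. □

The necessary condition of Ref. 1 provides a zero of $\Phi$ in $\Omega$. If $g'$ is onto, a small disk in the variable $z$ around this zero has degree $\pm1$, and we recover Theorem 5.3 of Ref. 1. For $q=0$, the same argument covers any regular zero of $\Phi$ on $\Omega$.

## 3. Some Results Concerning the Removal of Zeros

Let $G$ be polynomial, $Z$ a product of cubes, and $\eta>0$. Define $X$ and $A$ by (2); they form a finite polyhedral pair. Let $\pi^*$ denote stable cohomotopy, and let

$$\gamma(G,Z,\eta)\in\pi^p(X,A)$$

be the pullback by $g$ of the generator of $\pi^p(\mathbb R^p,\mathbb R^p\setminus0)=\mathbb Z$. We use three classical facts.

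- **(T1)** The class of a product of systems is the cross product of their classes. Indeed, in the maximum norm its pair (2) is $(X_1\times X_2,\ A_1\times X_2\cup X_1\times A_2)$.
- **(T2)** The group $\pi^p(X,A)$ is finitely generated, and the natural map $\pi^p(X,A)\otimes\mathbb Q\to H^p(X,A;\mathbb Q)$ is an isomorphism (Serre, Ref. 14).
- **(T3)** If $\dim X\le2p-4$ and $\gamma=0$, then $g|_A$ extends to a continuous map $X\to\mathbb R^p\setminus0$. This is exactness of the cohomotopy sequence in the stable range (Ref. 15, Chapter VII; see also Ref. 9).

A family $(G_t,Z_t,\eta_t)$, $t>0$, is *semialgebraic* if the $G_t$ have fixed dimensions and bounded degree, and their coefficients, the radii of $Z_t$, and $\eta_t$ are semialgebraic functions of $t$.

**Lemma 3.1.** Consider a semialgebraic family in which $Z_t$ is a cube of radius $r_t$ and $G_t$ has no $(r_t,\eta_t)$-membrane for small $t$. There is an integer $M\ge1$ such that, for small $t$,

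$$\gamma(G_t\times b,\ Z_t\times Y,\ \eta_t)=0$$

whenever $b$ is a homogeneous Brouwer system whose local degree is divisible by $M$, $Y$ is the unit cube, and $|b|\ge\eta_t$ on $\partial Y$.

**Proof.** The degree vanishes on all relative cycles of the pair (2). By (T2), $\gamma(G_t,Z_t,\eta_t)$ has finite order. By Hardt's theorem, the pairs are homeomorphic for all small $t$, so one integer $M$ annihilates all these classes.

The set $\{y\in Y;\ |b(y)|\ge\eta_t\}$ deforms radially onto $\partial Y$. The class of $b$ is therefore $\deg b$ times a generator. Apply (T1). □

The next lemma turns the vanishing of $\gamma$ into a rule for removing zeros. The rule prescribes only where the corrections must vanish and where they must be large enough.

**Lemma 3.2.** Consider a semialgebraic family in $n$ variables with $\gamma(G_t,Z_t,\eta_t)=0$ for small $t$. Let $w$ be a system of $m\ge n+4$ polynomial equalities on a cube $Y$. Denote by $g_t$ the equality part of $G_t\times w$, and by $(X_t,A_t)$ its pair (2) on $Z_t\times Y$. Fix an integer $j\ge1$.

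There are $\alpha>0$ and functions $\theta_i^\pm(t,x)$, two for each component of $g_t$, with the following properties.

(i) Each is a finite sum of finite products of functions $\max\{P(t,x),0\}^j$, with $P$ polynomial.

(ii) Let $t$ be small, $x\in X_t$, and $|v-g_t(x)|<\eta_t$. Suppose that the numbers $\sigma_i^\pm\ge0$ satisfy

$$\sigma_i^\pm=0\ \text{ if }\theta_i^\pm(t,x)=0,\qquad\sigma_i^\pm\ge2\eta_t\ \text{ if }\theta_i^\pm(t,x)\ge t^\alpha.\tag{4}$$

Then $v+\sigma^+-\sigma^-\ne0$.

**Proof.** *Step 1.* Replace $w$ for a moment by the identity of a cube in $\mathbb R^m$ containing $w(Y)$. The class of this product is zero by (T1), and $n+m\le2(p+m)-4$. Thus (T3) provides an extension without zeros. Composing with $w$ in the second factor, we see that $g_t|_{A_t}$ extends continuously to $X_t$ without zeros.

*Step 2.* By Hardt's theorem, for small $t_0$ the set

$$\mathcal X=\{(t,x);\ 0<t<t_0,\ x\in X_t\}$$

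is semialgebraically a product over $(0,t_0)$, compatibly with the sets $A_t$ and $\{\pm g_{t,i}>0\}$. We may assume that it is nonempty.

Fix one value $\tau$ and an extension $F$ on $X_\tau$. The open sets $\{\pm F_i>0\}$ cover $X_\tau$. By compactness, they contain finite unions $U_i^\pm$ of relatively open balls that still cover it. Transport the $U_i^\pm$ to all fibers. This gives relatively open semialgebraic subsets of $\mathcal X$, each of which is the trace of an open semialgebraic set of the ambient space.

An open semialgebraic set is a finite union of sets $\{P_1>0,\dots,P_\nu>0\}$ (Ref. 11, Theorem 2.7.2). It is therefore the positivity set of a function as in (i). The functions $\theta_i^\pm$ so obtained satisfy, for small $t$ and $x\in X_t$:

- (a) $\theta_i^+\theta_i^-=0$ for all $i$;
- (b) if $x\in A_t$ and $\theta_i^\pm>0$, then $\pm g_{t,i}(x)>0$;
- (c) $\max_{i,\pm}\theta_i^\pm\ge t^\alpha$, for a fixed $\alpha>0$.

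For (c), note that the minimum of the left side over $X_t$ is a positive semialgebraic function of $t$.

*Step 3.* If $x\in A_t$, some component has $|g_{t,i}(x)|\ge\eta_t$, say $g_{t,i}(x)\ge\eta_t$. Then $v_i>0$, and $\sigma_i^-=0$ by (b). Hence $v_i+\sigma_i^+-\sigma_i^->0$.

If $x\notin A_t$, then $|v|<2\eta_t$. By (a) and (c), some $i$ has $|\sigma_i^+-\sigma_i^-|\ge2\eta_t$, and the conclusion follows again. □

## 4. k-Stability under Coupling

We now let the perturbation depend on auxiliary unknowns $y$. These are subject to their own equations, which are perturbed as well.

**Definition 4.1.** A $C^l$ system $G$ is *$k$-stable under coupling* if the following holds for every Brouwer system $b$, every neighborhood $Y$ of its zero, and every $l$-smooth perturbation of $G\times b$. For small $\epsilon$, the perturbed system has a feasible point $(x^\epsilon,y^\epsilon)$ with $x^\epsilon=O(\epsilon^{1/k})$ and $y^\epsilon\in Y$.

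**Theorem 4.1.** Let $G$ be of class $C^l$, with $l>k$ an integer. The following are equivalent.

(i) Condition $(M_k)$ holds.

(ii) The uniform conclusion of Proposition 2.1, for continuous perturbations, holds.

(iii) $G$ is $k$-stable under coupling.

(iv) The property in Definition 4.1 holds for the perturbations $G\times b+\epsilon\Pi(\epsilon,x,y)$ with $\Pi$ polynomial.

**Proof.** Proposition 2.1 gives (i) ⇒ (ii). A smooth perturbation has size $O(\epsilon)$ on compact sets, so (ii) ⇒ (iii). Clearly (iii) ⇒ (iv).

Suppose that (i) fails, and let $J$ be the Taylor polynomial of degree $\lfloor k\rfloor$. By Lemma 2.1, there are rational numbers

$$k<k_1<\kappa<\lfloor k\rfloor+1$$

such that $J$ has no $(r,r^\kappa)$-membrane for small $r$. Put $t=\epsilon$, $r=\epsilon^{1/k_1}$ and $\eta=\epsilon^{\kappa/k_1}$. For small $\epsilon$,

$$2\eta\le\epsilon,\qquad|G(x)-J(x)|<\eta\ \text{ for }|x|\le r.\tag{5}$$

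Apply Lemma 3.1 to $J$, with the complex equation $\zeta^M=0$ as Brouwer system. Then apply Lemma 3.2 to the product, with $j=1$ and $w$ the identity of the unit cube in $\mathbb R^{n+6}$. Write $b_0(y)$ for the product of these two auxiliary systems, and $\hat g=(g,b_0)$. We obtain $\alpha$ and functions $\theta_i^\pm(\epsilon,x,y)$.

By inserting factors with $P=1$, we may assume that every product in these functions has the same number $d$ of factors. Let $P_1,\dots,P_\nu$ be the polynomials that occur. Introduce complex unknowns $z_1,\dots,z_\nu$, and let $\Theta_i^\pm(z)$ be the real polynomial obtained from $\theta_i^\pm$ by replacing $\max\{P_\mu,0\}$ with $(\operatorname{Re}z_\mu)^2$. Choose a positive odd integer $N$ with

$$1+(d+1+\alpha)/N<\kappa/k_1.\tag{6}$$

With further real unknowns $u_i^\pm$, consider the system

$$\hat g_i(x,y)+\epsilon(u_i^+-u_i^-)=0,\qquad h(x)+\epsilon\le0,\tag{7a}$$

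$$z_\mu^2=\epsilon P_\mu(\epsilon,x,y),\qquad(u_i^\pm)^N=\epsilon\,\Theta_i^\pm(z).\tag{7b}$$

It is a perturbation of the kind allowed in (iv), for the Brouwer system $b=(b_0(y),\,z_\mu^2,\,(u_i^\pm)^N)$.

Suppose that (7) has a solution with $|x|\le r$ and $|y|\le1$. Since $P_\mu$ is real, (7b) gives $(\operatorname{Re}z_\mu)^2=\epsilon\max\{P_\mu,0\}$, whichever square root is taken. Hence

$$u_i^\pm=(\epsilon^{d+1}\theta_i^\pm)^{1/N}.$$

By (6), the numbers $\sigma_i^\pm=\epsilon u_i^\pm$ satisfy (4) for small $\epsilon$. By (5) and the inequalities in (7a), $(x,y)$ lies in the set $X_\epsilon$ of $J\times b_0$. Also, $v=\hat g(x,y)$ differs from the equality part of $J\times b_0$ by less than $\eta$. The equalities in (7a) now contradict Lemma 3.2.

Thus every solution with $|y|\le1$ has $|x|>\epsilon^{1/k_1}$. Since $k_1>k$, (iv) fails. □

## 5. Weakest Qualification of Order k

In this section $k\ge2$ is an integer, and $k$-stability has its original meaning, with $l=k$. A *$k$-jet* is a polynomial system of degree at most $k$, in any dimensions. It is *sufficient* if every $C^k$ system having it as Taylor polynomial of degree $k$ is $k$-stable.

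**Definition 5.1.** A *qualification of order $k$* is a class of sufficient $k$-jets that is closed under products and contains the homogeneous Brouwer systems of order at most $k$.

**Theorem 5.1.** The $k$-jets satisfying $(M_k)$ form a qualification of order $k$, and it contains every other one.

More precisely, let a $k$-jet $J$ violate $(M_k)$. There are a product $B$ of homogeneous Brouwer systems of orders 2 and $k$, a $k$-smooth family $G^\epsilon$, and a neighborhood $U$ of the origin such that:

(i) the Taylor polynomial of degree $k$ of $G^0$ is $J\times B$;

(ii) the origin is the only feasible point of $G^0$ in $U$;

(iii) for small $\epsilon>0$, $G^\epsilon$ has no feasible point in $U$.

The equations $u^N=0$ and $\zeta^M=0$ of Section 4 may have order greater than $k$. The next two lemmas replace them. We write $a^{\times N}$ for the product of $N$ copies of a system $a$.

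**Lemma 5.1.** Let $a$ be a system of polynomial equalities whose only solution in a cube $Y\subset\mathbb R^m$ is the origin, with $a'(0)$ not onto. Let $(G_t,Z,t^4)$ be a semialgebraic family with $\gamma(G_t,Z,t^4)=0$ for small $t$. For each integer $l\ge1$, there are $N$ and an everywhere defined $C^l$ map $\Delta$ such that, for small $t>0$,

$$G_t\times a^{\times N}+t\,\Delta(t,\cdot)$$

has no feasible point in $Z\times Y^N$.

**Proof.** Choose $\lambda\ne0$ orthogonal to the range of $a'(0)$, and $e$ with $\lambda\cdot e=1$. For some $C\ge1$, we have $|\lambda\cdot a(y)|\le C|y|^2$ on $Y$.

Fix $L\ge1$. Take one unknown $y_\omega\in Y$ for each word $\omega$ of length less than $L$ in the letters $1,\dots,m$. For a real input $s$ and $0<t\le1$, consider the tree of equations

$$a(y_\varnothing)=se,\qquad a(y_{\omega i})=t\,(y_\omega)_i\,e.\tag{8}$$

Define its output $W$ as the sum of $\|y_\omega\|^2$ over the words of length $L-1$. We claim that every solution satisfies

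$$W=0\ \text{ if }s=0,\qquad W\ge(t/C)^2|s|^{2^{1-L}}.\tag{9}$$

If $s=0$, all unknowns vanish, by induction on the length. In general, let $\mu_j$ be the largest $|y_\omega|$ among words of length $j-1$. Applying $\lambda$ to (8) gives

$$\mu_1^2\ge|s|/C,\qquad\mu_{j+1}^2\ge t\mu_j/C.$$

Hence $\mu_j\ge(t/C)|s|^{2^{-j}}$, which proves (9).

Apply Lemma 3.2 with $j=l+1$ and with $w$ a product of sufficiently many copies of $a$. The functions $\theta_i^\pm$ are then $C^l$. Choose $L$ with $(1+\alpha)2^{1-L}<1$. For each $(i,\pm)$, attach a tree (8) of new copies of $a$, with input $s=t\theta_i^\pm$ and output $W_i^\pm$. Add $t(W_i^+-W_i^-)$ to the $i$th equality of $G_t\times w$, and add $t$ to each inequality. All these modifications are $t$ times $C^l$ functions.

At a feasible point, the variables of $G_t\times w$ lie in $X_t$, because $t\ge t^4$. By (9), $\sigma_i^\pm=tW_i^\pm$ vanishes where $\theta_i^\pm=0$. Where $\theta_i^\pm\ge t^\alpha$, we have, for small $t$,

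$$\sigma_i^\pm\ge C^{-2}t^{3+(1+\alpha)2^{1-L}}\ge2t^4.$$

Thus (4) holds, and the equalities contradict Lemma 3.2. □

The possible indices of polynomial vector fields were studied by Khovanskii (Ref. 16). We need only the following case.

**Lemma 5.2.** For every integer $M\ge1$, there is a homogeneous quadratic Brouwer system of local degree $-4M$.

**Proof.** Let $m=2M+2$ and define

$$b_i=y_i^2-y_m^2\quad(i<m),\qquad b_m=y_m\big(y_1+\dots+y_{m-1}-(m-4)y_m\big).$$

The first $m-1$ components vanish iff $y_i=\pm y_m$ for all $i<m$. If $j$ of the signs are negative, then $b_m=(3-2j)y_m^2$. So the origin is the only zero.

At such a point the Jacobian is $2^m(-1)^j(3-2j)y_m^m$. The value $(0,\dots,0,1)$ has two preimages with $j=0$, has $2(m-1)$ with $j=1$, and has no others. Since $m$ is even, the degree is $2-2(m-1)=-4M$. □

**Proof of Theorem 5.1.** Section 2 shows that $(M_k)$ defines a qualification. Any qualification containing $J$ contains $J\times B$, and (i) and (iii) say that $J\times B$ is not sufficient. It remains to prove (i)–(iii).

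Take $\kappa>k$ from Lemma 2.1 and an integer $\beta$ with $\beta(\kappa-k)\ge4$. For a $k$-jet $H$, define

$$H_t(\xi)=r^{-k}H(r\xi),\qquad r=t^\beta.$$

Since $r^kt^4\ge r^\kappa$, the system $J_t$ has no $(1,t^4)$-membrane for small $t$. Let $M$ be given by Lemma 3.1 and $b$ by Lemma 5.2. As $b_t=r^{2-k}b$, the class of $(J\times b)_t$ on the unit cube, at level $t^4$, is zero for small $t$.

Apply Lemma 5.1 with $l=k$ and the complex equation $a(z)=z^k$, for which $a_t=a$. Put $B=b\times a^{\times N}$ and $H=J\times B$. Then, for small $t>0$,

$$H_t+t\Delta(t,\cdot)\ \text{ has no feasible point in the unit cube.}\tag{10}$$

Let $x$ now denote all the variables of $H$. For $(\epsilon,x)\ne0$, set

$$r=(\epsilon^2+\|x\|^2)^{1/2},\qquad G^\epsilon(x)=H(x)+r^{k+1/\beta}\Delta(r^{1/\beta},x/r),$$

and put $G^0(0)=0$.

The derivatives of order $j\le k$ of $r^{1/\beta}$ and $x/r$ are $O(r^{-j})$, and those of $\Delta$ are bounded on compact sets. Hence the derivatives of order $j\le k$ of the added term are $O(r^{k+1/\beta-j})$. This term is therefore $C^k$ in $(\epsilon,x)$, with all derivatives of order at most $k$ zero at the origin. This proves (i).

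For $(\epsilon,x)\ne0$, the vector $G^\epsilon(x)$ is $r^k$ times the value of the map in (10) at $t=r^{1/\beta}$ and $\xi=x/r$. Since $|\xi|\le1$, the point $x$ is infeasible whenever $r>0$ is small. This proves (ii) and (iii). □

**Remark 5.1.** If $J$ is homogeneous of order $k$ and violates $(M_k)$, it has no membrane at all. Lemma 5.1 then applies to the constant family $J\times b$. For each $l$, some polynomial system $J\times B$ is thus itself made locally infeasible by an $l$-smooth perturbation.

**Remark 5.2.** Consider minimizing a $C^k$ function $f$ on $D$, with $f(0)=0$, and append $f\le0$ to the inequalities. If the enlarged system satisfies $(M_k)$, the origin is not a local minimizer. If it does not, Theorem 5.1(ii) makes the origin a strict local minimizer, after adjoining the equations $B=0$ and changing the data by $C^k$ terms with zero $k$-jet. In this sense, the failure of $(M_k)$ is an exact necessary optimality condition of order $k$.

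## 6. Study of Repeated Systems

For a polynomial system that is qualified away from the origin, copies of the system can take the place of the auxiliary equations, if no particular exponent is prescribed.

**Theorem 6.1.** Let $G$ be polynomial. Suppose that the active constraints satisfy the Mangasarian–Fromovitz condition at every feasible point near the origin, except possibly at the origin. Then exactly one of the following holds.

(i) Condition $(M_k)$ holds for some $k$, and all powers $G^{\times N}$ are $k$-stable.

(ii) For every integer $l\ge1$, some power $G^{\times N}$ has an $l$-smooth perturbation with no feasible point in a fixed neighborhood of the origin, for all small $\epsilon>0$.

If the origin is an isolated feasible point, (i) holds iff $q=0$, $n=p$, and the local degree of $g$ is nonzero.

**Proof.** Proposition 2.1 and closure under products show that $(M_k)$ gives all of (i) and excludes (ii). If the origin is not isolated, example (a), applied at nearby feasible points, puts a membrane in every cube. Lemma 2.1 then gives (i).

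Let the origin be the only feasible point in a cube $Z$. If $q\ge1$, replacing $h$ by $h+\epsilon$ gives (ii) with $N=1$. So let $q=0$. If $n=p$ and the degree is nonzero, Lemma 2.1 again gives (i).

In the remaining cases $g'(0)$ is not onto, since otherwise isolation would force $n=p$ and degree $\pm1$. Each class $\gamma(G,Z,\eta)$ is a restriction of one element $\gamma_0$ of $\pi^p(Z,Z\setminus0)$, which is the stable homotopy group of spheres $\pi^s_{n-p}$.

If $n\le p$, then $\gamma_0=0$. If $n>p$, some power of $\gamma_0$ vanishes, because every element of positive degree in the stable homotopy ring of spheres is nilpotent (Nishida, Ref. 17). By (T1), some fixed power of $G$ has zero class for every $\eta$. Apply Lemma 5.1 to this constant family, with $a=g$ and $t=\epsilon$, to obtain (ii). □

**Remark 6.1.** Consider the Hopf map $g:\mathbb C^2\to\mathbb R\times\mathbb C$,

$$g(z,w)=(z\bar z-w\bar w,\ 2z\bar w).$$

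It satisfies $\|g(x)\|=\|x\|^2$, and its restriction $S^3\to S^2$ is not null-homotopic. Hence it is 2-stable, even for continuous perturbations. By Theorem 6.1, it satisfies no $(M_k)$, and sufficiently many copies of it lose all nearby solutions under an arbitrarily weak $C^2$ coupling. Thus ordinary 2-stability is not preserved by products.
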